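# On the Price of Monotonicity in Consistent Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fusion of $p$ estimates of an $n$-dimensional state under unknown correlations is considered. A fusion rule, meaning a measurable map from the input covariances to the reported covariance, is *monotone* if better inputs never give a worse output. Covariance intersection with constant weights is monotone, but it dilutes an informed agent among naive ones. Optimized weights avoid the dilution, but they are not monotone. This conflict is shown to affect every consistent rule.

Let the eigenvalues of the inputs lie in a range of ratio $\chi$, and let the *loss* of a rule be the worst factor by which its reported covariance exceeds an input covariance. Without monotonicity, loss $n$ is achievable. With monotonicity, the least loss equals $p\chi/(p+\chi-1)$, the loss of uniform weights, as soon as $n\ge1+\lceil\log_2p\rceil$. It tends to $p$ as $\chi\to\infty$ for every $n\ge2$. For fixed $n\ge2$ and $p\ge\chi\ge2$, its exact order is $(\log\chi)^{2n-2}$. Finally, if the agents of the hybrid information fusion filter share a monotone rule, the loss grows exponentially with the network size for an unstable planar target and a suitable ill-conditioned sensor.

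## I. Introduction

A distributed estimator should be *consistent*, so that its reported covariance bounds the true one, and *confident*, so that this bound is small. The Kalman filter has a third property, *monotonicity*: improving a sensor or a prior never increases any later covariance. This property lets a designer certify a network from worst-case sensor specifications, and it underlies convergence proofs for Riccati recursions.

The distributed hybrid information fusion (DHIF) algorithm of Wang and Ren [1] fuses the priors of neighboring agents by covariance intersection (CI) [2]. Its weights are optimized, so that naive agents, which know little about the state, do not dilute informed ones. Ref. [1] also argues that its covariance bound improves when fewer agents are naive or the sensors are better. The optimized fusion step itself, however, is not monotone. This paper asks whether a different fusion step could be both monotone and insensitive to naive agents.

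*Related work.* Ref. [3] proves stability of CI-based filtering with constant weights. Ref. [4] proves convergence of its covariances, obtaining a fixed point from the monotonicity of the recursion. Refs. [5] and [6] choose the weights online. In [5] they must improve on constant weights, which permits comparison with a monotone recursion. Refs. [7]–[9] prove optimality of CI and its extensions for two estimates, one instance at a time. Monotonicity instead couples different instances.

In matrix theory, two incomparable symmetric matrices have no least upper bound [10]. The arithmetic mean is the largest symmetric Kubo–Ando mean [11], but such means have two arguments, act in all dimensions, and commute with congruences. In convex geometry, a symmetric body is approximated by an ellipsoid within a factor $\sqrt n$ [12]. Ref. [13] maintains nested ellipsoids along one stream of points within a factor of order $\sqrt{n\log R}$, where $R$ is the aspect ratio. Those ellipsoids depend on the order of arrival. The best monotone rule in a given dimension does not appear to have been determined.

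*Contributions.* The least loss of a monotone consistent rule is determined in three regimes.

1. In dimension $1+\lceil\log_2p\rceil$ or higher, uniform weights are exactly optimal for every $\chi$ (Theorem 1). Monotonicity can thus raise the loss from $n$ to order $2^n$.
2. Uniform weights are asymptotically optimal as $\chi\to\infty$ already in dimension two (Theorem 2).
3. For fixed $n\ge2$ and $p\ge\chi\ge2$, the least loss has order $(\log\chi)^{2n-2}$. A new rule gives the upper bound (Theorem 3).

The loss is then shown to multiply along a network (Theorem 4). The lower bounds assume neither linear fusion nor any invariance of the rule. All results concern reported covariances, that is, confidence in the sense of [1].

## II. Preliminaries

### A. Notations

The order $\preceq$ is the positive semidefinite order, $|x|$ is the Euclidean norm, and $x_{(l)}$ is the $l$th entry of $x$. The canonical basis is $e_1,e_2,\dots$, and $\log$ is the natural logarithm. An estimate is described by its information matrix $\Xi\succeq0$, the inverse of its reported covariance. It is consistent if its true error covariance $\tilde P$ satisfies $\Xi^{1/2}\tilde P\Xi^{1/2}\preceq I$.

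### B. Hybrid Information Fusion

Given consistent estimates with information $\Xi_1,\dots,\Xi_p$ and a probability vector $\omega$, CI returns a consistent estimate with information $\sum_j\omega_j\Xi_j$ [2]. Reporting any smaller matrix is also consistent.

Let $J_i$ consist of agent $i$ and the agents it hears. Let $S_j=H_j^\top R_j^{-1}H_j$ be the measurement information of agent $j$. For transition matrix $F$ and process noise covariance $Q$, the DHIF recursion is
$$
\Omega_{i,k}=\sum_{j\in J_i}\omega^{(k)}_{ij}\Xi_{j,k}+\sum_{j\in J_i}S_j,\qquad 
\Xi_{i,k+1}=(F\Omega_{i,k}^{-1}F^\top+Q)^{-1}. \tag{1}
$$
The weights minimize the trace of the inverse of the first sum, subject to a small floor $\underline\omega$.

Three standard facts are needed. The first goes back to [12] and [14].

**Lemma 1.** *If $\bar\Xi$ maximizes the determinant over the convex hull of $\Xi_1,\dots,\Xi_p\succ0$, then $\bar\Xi\succeq\Xi_j/n$ for all $j$.*

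*Proof.* The derivative of $\log\det$ at $\bar\Xi$ toward $\Xi_j$ is $\operatorname{tr}(\bar\Xi^{-1}\Xi_j)-n\le0$. Hence every eigenvalue of $\bar\Xi^{-1}\Xi_j$ is at most $n$. ∎

**Lemma 2.** *Consider a fusion procedure, linear or not, that returns the common value when all input estimates coincide. Suppose that it reports an information matrix $\Phi$ determined by $\Xi_1,\dots,\Xi_p$, and that it preserves consistency under all correlations. Then*
$$
x^\top\Phi x\le\max_j x^\top\Xi_jx\quad\text{for all }x. \tag{2}
$$

*Proof.* Let all inputs have the same error $\zeta x$, where $\zeta\sim\mathcal N(0,\sigma^2)$. They are consistent when $\sigma^2\max_jx^\top\Xi_jx\le1$. The output has the same error, so $\sigma^2x^\top\Phi x\le1$ for every such $\sigma$. ∎

**Lemma 3.** *Let $X,X'\succ0$ and $K\ge1$. Then $X'\preceq KX$ if and only if $\operatorname{tr}(X+S)^{-1}\le K\operatorname{tr}(X'+S)^{-1}$ for all $S\succeq0$.*

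*Proof.* If $X'\preceq KX$, then $X'+S\preceq K(X+S)$. Conversely, take a unit vector $x$ and $S=\tau(I-xx^\top)$. As $\tau\to\infty$, the two traces tend to $1/(x^\top Xx)$ and $1/(x^\top X'x)$. ∎

## III. Problem Formulation

Fix $\chi\ge1$. After a choice of units, the inputs lie in $\mathcal D_\chi=\{\Xi: I\preceq\Xi\preceq\chi I\}$. The least informative input $I$ represents a naive agent.

**Definition 1 (Monotone rule).** A *rule* is a Borel map $\Phi$ from $\mathcal D_\chi^p$ to the positive semidefinite matrices that satisfies (2). It is *monotone* if $\Xi_j\preceq\Xi_j'$ for all $j$ implies $\Phi(\Xi_1,\dots,\Xi_p)\preceq\Phi(\Xi_1',\dots,\Xi_p')$.

**Definition 2 (Loss).** The *loss* of a rule is the least $\kappa\in[1,\infty]$ such that
$$
\Phi(\Xi_1,\dots,\Xi_p)\succeq\Xi_j/\kappa\quad\text{for all inputs and all }j. \tag{3}
$$
The infimum of the loss over monotone rules is denoted by $\kappa^*(n,p,\chi)$.

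The objective is to determine $\kappa^*$. The lower bounds use only the necessary condition (2). The upper bounds use rules dominated by a CI output, which are therefore consistent.

**Remark 1.** Lemma 3 explains the use of the matrix order. A rule with positive definite values is monotone exactly when better priors never increase the posterior trace, whatever measurements are added as in (1). Likewise, its loss is the worst ratio of its posterior trace to the one obtained by keeping a single input.

**Remark 2.** A monotone rule satisfies $\Phi(\Xi_1,\dots,\Xi_p)\succeq\Phi(I,\dots,\Xi_j,\dots,I)$. Its full loss is therefore incurred with *one informed input and $p-1$ naive ones*. On such inputs, trace-optimal or determinant-optimal weights without a floor return $\Xi_j$ and lose nothing.

Call a rule *symmetric* if it is invariant under permutations of its inputs and satisfies $\Phi(O\Xi_1O^\top,\dots,O\Xi_pO^\top)=O\Phi(\Xi_1,\dots,\Xi_p)O^\top$ for all orthogonal $O$.

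**Lemma 4.** *If a monotone rule satisfies (3), then so does a symmetric monotone rule, with the same $\kappa$.*

*Proof.* Average $O^\top\Phi(O\Xi_{\pi(1)}O^\top,\dots,O\Xi_{\pi(p)}O^\top)O$ over a uniform permutation $\pi$ and a Haar-distributed $O$. The integrand is bounded by (2). Monotonicity, (2) and (3) hold for each $(\pi,O)$ and survive averaging. ∎

## IV. Optimality of Uniform Weights

### A. Logarithmic Dimension

Placing $p$ inputs along orthogonal directions forces a loss close to $p$ when $\chi$ is large, but it requires dimension $p$. Monotonicity allows one additional dimension to double the number of competing inputs.

**Theorem 1.** *Let $n,p\ge1$, $\chi\ge1$, and $\bar p=\min\{p,2^{n-1}\}$. Then*
$$
\frac{\bar p\,\chi}{\bar p+\chi-1}\le\kappa^*(n,p,\chi)\le\frac{p\,\chi}{p+\chi-1}.
$$
*In particular, CI with uniform weights is an optimal monotone rule whenever $n\ge1+\lceil\log_2p\rceil$.*

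*Proof.* Uniform weights give a monotone rule, and
$$
\frac1p\sum_l\Xi_l\succeq\frac{\Xi_j+(p-1)I}{p}\succeq\frac{p+\chi-1}{p\chi}\,\Xi_j .
$$
This proves the upper bound.

For the lower bound, let $\Phi$ be symmetric and monotone and satisfy (3). For a list $\mathcal V$ of at most $p$ unit vectors, let $\Psi(\mathcal V)$ be the output on the inputs $I+(\chi-1)vv^\top$, $v\in\mathcal V$, with all remaining inputs equal to $I$. Extending the list can only increase $\Psi$.

*Claim.* For each $q\le\bar p$ there are a list $\mathcal V$ of $q$ unit vectors and a unit vector $w$, all in a subspace of dimension at most $1+\lceil\log_2q\rceil$, such that
$$
(v^\top w)^2=1/q\ \text{ for all }v\in\mathcal V,\qquad w^\top\Psi(\mathcal V)w\ge\chi/\kappa .
$$

For $q=1$, take $v=w$ and use (3). For $q\ge2$, put $m=\lceil\log_2q\rceil$, $q_1=\lceil q/2\rceil$ and $q_2=\lfloor q/2\rfloor$. By induction there are configurations $(\mathcal V_1,w_1)$ and $(\mathcal V_2,w_2)$ for $q_1$ and $q_2$, each of dimension at most $m$.

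Since $\Phi$ is symmetric, the two configurations can be moved by separate orthogonal maps. Since $m+1\le n$, they can be placed so that $w_1\perp w_2$ and $\mathcal V_i\subset\mathbb Rw_i\oplus Y$. Here $Y$ is one subspace of dimension $m-1$, orthogonal to both $w_1$ and $w_2$.

Let $\mathcal V$ be the concatenation of the two lists, and put
$$
w=\sqrt{q_1/q}\;w_1\pm\sqrt{q_2/q}\;w_2 .
$$
Choose the sign that makes the cross term in $w^\top\Psi(\mathcal V)w$ nonnegative. Monotonicity gives
$$
w^\top\Psi(\mathcal V)w\ge\sum_{i=1}^2\frac{q_i}{q}\,w_i^\top\Psi(\mathcal V_i)w_i\ge\frac\chi\kappa .
$$
A vector $v\in\mathcal V_i$ is orthogonal to $w_{3-i}$, so $(v^\top w)^2=(q_i/q)(1/q_i)=1/q$. The new configuration has dimension at most $m+1$, which proves the claim.

Now take $q=\bar p$ and apply (2) at $x=w$. This yields $\chi/\kappa\le1+(\chi-1)/\bar p$. ∎

For example, when $n=3$ and $p=4$, the construction gives the four vectors $(1,\pm1,\pm\sqrt2)/2$, up to an orthogonal map and signs.

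### B. Dimension Two

A large range of scales can replace the additional dimensions.

**Theorem 2.** *If $n\ge2$ and $\chi\ge4^p$, then*
$$
\kappa^*(n,p,\chi)\ge\bigl(1-\chi^{-1/(2p)}\bigr)^3p .
$$
*Hence $\kappa^*(n,p,\chi)\to p$ as $\chi\to\infty$.*

*Proof.* Let $\Phi$ be monotone and satisfy (3). Put $\theta=\chi^{-1/(2p)}\le1/2$ and $\sigma=(1-\theta)/\theta$. Set $y_1=0$ and $v_1=e_1$. For $j\ge2$, set
$$
v_j=\theta^{1-j}(e_2-y_{j-1}e_1),\qquad y_j=y_{j-1}\pm\theta^{j-1},
$$
with signs to be chosen. Let $x_j=e_1+y_je_2$ and $\Xi_j=I+\sigma v_jv_j^\top$.

Since $|y_j|\le\theta/(1-\theta)$, one has $\sigma(1+y_j^2)\le1/\theta$. Thus $\Xi_j\preceq(1+\theta^{1-2p})I\preceq\chi I$, and the inputs lie in $\mathcal D_\chi$.

Let $\phi_j$ be the quadratic form of $\Phi(\Xi_1,\dots,\Xi_j,I,\dots,I)$. By (3), $\phi_1(x_1)\ge\sigma/\kappa$. The form $\phi_j$ does not depend on the $j$th sign, so that sign can be chosen to make the cross term nonnegative:
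$$
\phi_j(x_j)\ge\phi_j(x_{j-1})+\theta^{2j-2}\phi_j(e_2)\ge\phi_{j-1}(x_{j-1})+\sigma/\kappa .
$$
The last step uses monotonicity and (3). Therefore $\phi_p(x_p)\ge p\sigma/\kappa$.

On the other hand, $|y_p-y_{j-1}|\le\theta^{j-1}/(1-\theta)$ for $j\ge2$. So $|x_p|$ and all $|v_j^\top x_p|$ are at most $1/(1-\theta)$. By (2), $p\sigma/\kappa\le(1+\sigma)/(1-\theta)^2$, which gives $\kappa\ge(1-\theta)^3p$. The limit follows from the upper bound in Theorem 1. ∎

For $n=1$, the maximum of the inputs is a monotone rule with loss one. The restriction $n\ge2$ is therefore necessary.

## V. Monotone Fusion with Many Neighbors

When $n$ and $\chi$ are fixed and $p$ is large, uniform weights lose a factor close to $\chi$. This section shows that a power of $\log\chi$ suffices, and it identifies the exponent.

### A. A Rule with Polylogarithmic Loss

**Lemma 5.** *For every $n$ there is a constant $C_n$ with the following property. For all $p$ and all $\chi\ge2$, some monotone rule is dominated by a CI output and has loss at most $C_n(\log\chi)^{2n-2}$.*

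*Proof.* The rule depends only on the norm $h(x)=\max_j(x^\top\Xi_jx)^{1/2}$. It will be defined for every norm with $|x|\le h(x)\le\sqrt\chi\,|x|$.

**Step 1 (A triangular basis).** Let $X_l=\operatorname{span}(e_1,\dots,e_l)$ and $Z_l=\int_{X_l}e^{-h^2}dx$. Let $\mathbb E_l$ denote expectation under the density $e^{-h^2}/Z_l$ on $X_l$. Define
$$
\nu_l=\min\{h(x):x\in X_l,\ x_{(l)}=1\},\qquad u_l=\frac{\mathbb E_l[x_{(l)}x]}{\mathbb E_l[x_{(l)}^2]},\qquad b_l=\frac{u_l}{\nu_l}.
$$
Then $u_l\in X_l$ has $l$th entry one, and $\nu_l|x_{(l)}|\le h(x)$ on $X_l$.

If $f$ is continuous and homogeneous of degree $m\ge0$, then $\int_{X_l}fe^{-\tau h^2}dx$ is proportional to $\tau^{-(l+m)/2}$. Differentiating at $\tau=1$ gives
$$
\mathbb E_l[fh^2]=\tfrac{l+m}{2}\,\mathbb E_l[f]. \tag{4}
$$

Let $z$ attain $\nu_l$. The directional derivative satisfies $|\partial_zh|\le\nu_l$ almost everywhere. Integration by parts, the Cauchy–Schwarz inequality and (4) give
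$$
1=\mathbb E_l[x_{(l)}\partial_z(h^2)]\le2\nu_l\sqrt{l/2}\;\mathbb E_l[x_{(l)}^2]^{1/2}.
$$
Consequently,
$$
\mathbb E_l[x_{(l)}^2]\ge\frac1{2l\nu_l^2},\qquad h(u_l)\le\frac{\mathbb E_l[\,|x_{(l)}|\,h]}{\mathbb E_l[x_{(l)}^2]}\le l\nu_l. \tag{5}
$$

Write $x=\sum_l\xi_lb_l$. Then $|\xi_n|\le h(x)$ and $h(x-\xi_nb_n)\le(n+1)h(x)$. Repeating this in $X_{n-1},\dots,X_1$ gives $|\xi_l|\le(n+1)^{n-l}h(x)$. With $B_1=(n+1)^n$, and using $h(b_l)\le n$ for the first inequality,
$$
h(x)/n\le\sum_l|\xi_l|\le B_1h(x). \tag{6}
$$

**Step 2 (The rule).** Put $B_2=n(n+1)(n+2)B_1$ and $M=B_2n^2\log\chi\ge1$. Define
$$
W=\sum_{l=1}^n\log\frac{\pi^{l/2}}{Z_l},\qquad P(h)=e^{-2B_2W/M}\sum_{l=1}^nM^{-2l}\,b_lb_l^\top .
$$
Since $(\pi/\chi)^{l/2}\le Z_l\le\pi^{l/2}$, one has $0\le2B_2W/M\le1$. Moreover,
$$
x^\top P(h)^{-1}x=e^{2B_2W/M}\sum_lM^{2l}\xi_l^2 .
$$
Set $\Phi=P(h)^{-1}/(e\,nB_1^2M^{2n})$, which is continuous in the inputs. By (6),
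$$
\frac{h(x)^2}{e\,n^4B_1^2M^{2n-2}}\le x^\top\Phi x\le\frac{h(x)^2}{n}.
$$
The left inequality gives the stated loss. The right inequality and Lemma 1 give $\Phi\preceq\bar\Xi$, so $\Phi$ can be reported with the determinant-optimal CI estimate.

**Step 3 (Monotonicity).** Let $h_0\le h_1$. Put $f=h_1^2-h_0^2\ge0$ and $h_\tau^2=(1-\tau)h_0^2+\tau h_1^2$. For $\tau\in[0,1]$, $h_\tau$ is a norm in the allowed range. Along this path, $u_l$ and $W$ are smooth, and $\nu_l$ is Lipschitz and nondecreasing. With dots denoting derivatives in $\tau$,
$$
\dot W=\sum_l\mathbb E_l[f],\qquad \dot u_l=-\frac{\mathbb E_l[f\,x_{(l)}(x-x_{(l)}u_l)]}{\mathbb E_l[x_{(l)}^2]}\in X_{l-1}.
$$
By (5), $h_\tau(x-x_{(l)}u_l)\le(l+1)h_\tau(x)$ on $X_l$. Since $f\ge0$, (4) and (5) give
$$
h_\tau(\dot u_l)\le2l(l+1)\nu_l\,\mathbb E_l[fh_\tau^2]=l(l+1)(l+2)\nu_l\,\mathbb E_l[f].
$$
By (6), $\dot u_l/\nu_l=\sum_{m<l}\gamma_{ml}b_m$, where $\sum_l\sum_{m<l}|\gamma_{ml}|\le B_2\dot W$.

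Fix a vector $y$ and put $\eta_l=M^{-l}b_l^\top y$. For almost every $\tau$,
$$
\dot\eta_l=-\frac{\dot\nu_l}{\nu_l}\eta_l+\sum_{m<l}M^{m-l}\gamma_{ml}\eta_m,\qquad\text{so}\qquad\frac{d}{d\tau}|\eta|^2\le\frac{2B_2\dot W}{M}|\eta|^2 .
$$
Thus $y^\top P(h_\tau)y=e^{-2B_2W/M}|\eta|^2$ is nonincreasing. Hence $P(h_1)\preceq P(h_0)$, and $\Phi$ is monotone. ∎

### B. A Matching Lower Bound

The lower bound extracts a factor of order $\log^2\chi$ from each dimension after the first. The induction uses the following objects.

**Definition 3 (System).** Let $\lambda>0$. An $(n,L,\lambda)$-*system* assigns a symmetric matrix $\Psi(\mathcal V)$ to each nonempty set $\mathcal V\subset\mathbb R^n$ of at most $L$ vectors with lengths in $[1,L]$, so that:

- (S1) $\Psi(\mathcal V)\preceq\Psi(\mathcal V')$ whenever $\mathcal V\subset\mathcal V'$.
- (S2) $\lambda\max_{v\in\mathcal V}(v^\top x)^2\le x^\top\Psi(\mathcal V)x\le|x|^2+\max_{v\in\mathcal V}(v^\top x)^2$ for all $x$.
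- (S3) $\Psi(O\mathcal V)=O\Psi(\mathcal V)O^\top$ for all orthogonal $O$.

**Lemma 6.** *Let $T\ge3$ be an integer. There is a random pair $(\mathcal G,r)$, taking finitely many values, with the following properties. The set $\mathcal G\subset\mathbb R^2$ has at most $64^T$ vectors, with lengths in $[1,64^T]$. The number $r\ge1$ satisfies $|g_{(1)}|\le r$ for all $g\in\mathcal G$. Every $(2,64^T,\lambda)$-system with $\lambda\ge4^{-T}$ satisfies*
$$
\mathbb E\bigl[r^{-2}e_1^\top\Psi(\mathcal G)e_1\bigr]\ge\lambda T^2/256 .
$$

*Proof.* **Step 1 (Comparing parabolas).** If $\mathcal V$ contains a vector with $v_{(2)}\ne0$, then (S2) allows one to write
$$
(1,y)\,\Psi(\mathcal V)\,(1,y)^\top=\alpha+(y-c)^2/\beta,\qquad\alpha\ge0,\ \beta>0 .
$$
If $\mathcal V\subset\mathcal V'$, the corresponding parameters satisfy
$$
\alpha\le\alpha',\qquad\beta'\le\beta,\qquad(c-c')^2\le(\alpha'-\alpha)(\beta-\beta'). \tag{7}
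$$
Indeed, comparing leading coefficients gives $\beta'\le\beta$. If $\beta'<\beta$, the difference of the two parabolas has minimum $\alpha'-\alpha-(c-c')^2/(\beta-\beta')$, which is nonnegative by (S1). If $\beta'=\beta$, the difference is affine and nonnegative, so $c=c'$ and $\alpha\le\alpha'$.

**Step 2 (A family with two scales).** For integers $0\le t\le T$ and $3T\le s\le4T$, and for $|z|\le1$, let
$$
\mathcal V_{s,t}(z)=\bigl\{v\in\mathbb Z^2\setminus\{0\}:\ |v_{(2)}|\le2^s,\ \ |v_{(1)}+zv_{(2)}|+2^{t-s-1}|v_{(2)}|\le2^t\bigr\}.
$$
This set has at most $2^{5T+3}\le64^T$ vectors, each of length at most $2^{4T+1}$. It contains a vector with $v_{(2)}=2^s$, obtained by taking $v_{(1)}$ nearest to $-2^sz$. Denote its parameters by $\alpha_{s,t}(z)$, $\beta_{s,t}(z)$ and $c_{s,t}(z)$. By (S2),
$$
\beta_{s,t}(z)\le4^{-s}/\lambda. \tag{8}
$$

From now on let $t\ge1$ and $s\ge3T+1$. The upper bound in (S2) at $x=(1,z)^\top$, together with (8), gives
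$$
(c_{s,t}(z)-z)^2\le(2+4^t)\,4^{T-s}\le1/16. \tag{9}
$$

Put $\delta=2^{t-s-2}$. If $|z-z'|\le\delta$, then
$$
\mathcal V_{s-1,t}(z)\cup\mathcal V_{s,t-1}(z)\subset\mathcal V_{s,t}(z'). \tag{10}
$$
To verify this, it suffices to show $|v_{(1)}+zv_{(2)}|+3\delta|v_{(2)}|\le2^t$. In the first set this holds even with $4\delta$ in place of $3\delta$. In the second set the left side is at most $2^{t-1}+2\delta\,2^s=2^t$.

**Step 3 (The center must move).** Define
$$
\Delta_{s,t}=\sqrt{(\alpha_{s,t}-\alpha_{s-1,t})(\beta_{s,t-1}-\beta_{s,t})},
$$
where all terms are evaluated at the same point. Both factors are nonnegative by (7) and (10).

Let $z,z+\delta\in[-1,1]$ and $\mathcal S=\mathcal V_{s,t}(z)\cap\mathcal V_{s,t}(z+\delta)$. For each $\zeta\in\{z,z+\delta\}$, (10) shows that $\mathcal S$ contains both $\mathcal V_{s-1,t}(\zeta)$ and $\mathcal V_{s,t-1}(\zeta)$. Hence $\alpha(\mathcal S)\ge\alpha_{s-1,t}(\zeta)$ and $\beta(\mathcal S)\le\beta_{s,t-1}(\zeta)$. Applying (7) to $\mathcal S\subset\mathcal V_{s,t}(\zeta)$ gives $|c_{s,t}(\zeta)-c(\mathcal S)|\le\Delta_{s,t}(\zeta)$. Therefore
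$$
|c_{s,t}(z+\delta)-c_{s,t}(z)|\le\Delta_{s,t}(z)+\Delta_{s,t}(z+\delta). \tag{11}
$$

Let $z$ be uniform on the grid $2^{-4T-1}\mathbb Z\cap[-1,1)$. This grid splits into progressions of step $\delta$, each with $2/\delta$ terms. By (9), $c_{s,t}$ increases by at least $2-\delta-1/2\ge1$ from the first term of a progression to the last. By (11), the values of $\Delta_{s,t}$ on the progression sum to at least $1/2$. Thus
$$
\mathbb E\,\Delta_{s,t}(z)\ge\delta/4=2^{t-s}/16 .
$$

**Step 4 (Telescoping in both scales).** Multiply by $2^{s-t}$, sum over the $T^2$ pairs $(s,t)$, and apply the Cauchy–Schwarz inequality:
$$
\frac{T^4}{256}\le\Bigl(\mathbb E\sum_{s,t}4^{-t}(\alpha_{s,t}-\alpha_{s-1,t})\Bigr)\Bigl(\mathbb E\sum_{s,t}4^{s}(\beta_{s,t-1}-\beta_{s,t})\Bigr)\le\frac T\lambda\;\mathbb E\sum_{t=1}^T4^{-t}\alpha_{4T,t}.
$$
Here the first sum telescopes in $s$. The second telescopes in $t$ and is bounded using (8).

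Now let $t$ be uniform on $\{1,\dots,T\}$ and independent of $z$. Then $\mathbb E[4^{-t}\alpha_{4T,t}(z)]\ge\lambda T^2/256$. Put $r=2^t/\sqrt{1+z^2}\ge1$. Let $\mathcal G$ be the image of $\mathcal V_{4T,t}(z)$ under the rotation that takes the direction of $(1,z)^\top$ to $e_1$. Then $|g_{(1)}|\le r$ on $\mathcal G$, and (S3) gives $r^{-2}e_1^\top\Psi(\mathcal G)e_1\ge4^{-t}\alpha_{4T,t}(z)$. ∎

**Lemma 7.** *Let $n,L\ge1$, let $T\ge3$ be an integer, and let $\lambda\ge4^{-T}$. If an $(n+1,64^TL,\lambda)$-system exists, then an $(n,L,\lambda')$-system exists with $\lambda'=\lambda T^2/256$.*

*Proof.* Let $\Psi$ be the given system, and identify $\mathbb R^n$ with $e_{n+1}^\perp$. For nonzero $w\in\mathbb R^n$, let $A_w=[\,w,\ |w|e_{n+1}]$. This matrix is $|w|$ times an isometric embedding of the plane. With $(\mathcal G,r)$ from Lemma 6, let $\Psi'(\mathcal W)$ be the upper left $n\times n$ block of
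$$
\mathbb E\Bigl[r^{-2}\,\Psi\Bigl(\bigcup_{w\in\mathcal W}A_w\mathcal G\Bigr)\Bigr].
$$
The union has admissible size and lengths. Property (S1) is inherited. So is (S3), because $\operatorname{diag}(O,1)A_w=A_{Ow}$. For $x\in\mathbb R^n$, one has $(A_wg)^\top x=g_{(1)}w^\top x$. Since $|g_{(1)}|\le r$ and $r\ge1$, the upper bound in (S2) follows.

For the lower bound, by (S1) it suffices to treat $\mathcal W=\{w\}$. The map
$$
\mathcal V\mapsto|w|^{-4}A_w^\top\Psi(A_w\mathcal V)A_w
$$
is a $(2,64^T,\lambda)$-system. Here (S2) uses $A_w^\top A_w=|w|^2I$ and $|w|\ge1$. Property (S3) holds because orthogonal maps of the embedded plane extend to $\mathbb R^{n+1}$.

Lemma 6 now gives $w^\top\Psi'(\{w\})w\ge\lambda'|w|^4$. By (S3), $\Psi'(\{w\})$ commutes with $2ww^\top/|w|^2-I$, so $w$ is an eigenvector of this positive semidefinite matrix. Hence $\Psi'(\{w\})\succeq\lambda'ww^\top$. ∎

**Theorem 3.** *For every $n\ge2$ there are constants $c_n,C_n>0$ such that, for all $p,\chi\ge2$,*
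$$
c_n\bigl(\log\min\{p,\chi\}\bigr)^{2n-2}\le\kappa^*(n,p,\chi)\le C_n(\log\chi)^{2n-2}.
$$
*The two bounds have the same order when $p\ge\chi$.*

*Proof.* The upper bound is Lemma 5. For the lower bound, let
$$
T=\Bigl\lfloor\frac{\log_2\min\{p,\chi\}}{13(n-1)}\Bigr\rfloor,\qquad L=64^{T(n-1)} .
$$
If $T<16$, the claim follows from $\kappa^*\ge1$ by taking $c_n$ small. Let $T\ge16$, so that $L\le p$ and $1+L^2\le\chi$.

Take a symmetric monotone rule satisfying (3). Evaluating it on the inputs $I+vv^\top$, $v\in\mathcal V$, padded with copies of $I$, defines an $(n,L,1/\kappa)$-system.

If $\kappa\le4^T$, Lemma 7 can be applied $n-1$ times, because $\lambda$ does not decrease. The result is a $(1,1,\lambda)$-system with $\lambda=(T/16)^{2n-2}/\kappa$. Property (S2) with $\mathcal V=\{1\}$ forces $\lambda\le2$. In all cases, therefore,
$$
\kappa\ge\min\bigl\{4^T,\ \tfrac12(T/16)^{2n-2}\bigr\},
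$$
which implies the claim. ∎

## VI. Comparisons with Existing Rules

### A. Optimized and Constant Weights

Take $\chi>1$, $\Xi_1=\operatorname{diag}(\chi,1)$ and $\Xi_2=I$. Without a floor, both the trace criterion of [1] and the determinant criterion return $\Xi_1$. If the naive agent improves to $\Xi_2=\operatorname{diag}(1,\chi)$, both return $(1+\chi)I/2$, and the information on the first coordinate falls.

Theorem 1 gives the cost of excluding such behavior. For $n=6$, $p=32$ and $\chi=1000$, every monotone rule loses a factor above $31$ on some input with a single informed agent. The determinant rule loses nothing on that input and at most $6$ on any input. Under the hypothesis $n\ge1+\lceil\log_2p\rceil$, no adaptive or nonlinear monotone rule has a smaller loss than uniform weights.

### B. Ellipsoidal Approximation

The unit ball of the norm $h$ in Lemma 5 is the intersection of the input ellipsoids, and that lemma applies to all norms in the given range. Theorem 3 therefore has a geometric form.

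Suppose that each symmetric convex body between the balls of radii $\chi^{-1/2}$ and $1$ is assigned an enclosing ellipsoid, measurably and in a way that respects inclusion. For fixed $n\ge2$ and $\chi\ge2$, the best approximation factor has order $(\log\chi)^{n-1}$. By Theorem 1, it exceeds $2^{(n-2)/2}$ already at $\chi=2^{n-1}$. In comparison, the factor is at most $\sqrt n$ without the inclusion requirement [12], and $O(\sqrt{n\log\chi})$ along a single stream [13].

## VII. Loss of Confidence over a Network

Replace the first sum in (1) by $\Phi_{|J_i|}\bigl((\Xi_{j,k})_{j\in J_i}\bigr)$. Here each $\Phi_p$ is a monotone rule defined on all positive semidefinite inputs. Agents have no global knowledge, so agents with equally many neighbors use the same rule. The order in which an agent lists its neighbors is part of the network.

Let $F=aI$ with $a>1$, let $Q=I$, and start from $\Xi_{i,1}=0$, as allowed in [1, Remark 1]. The prediction step is then
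$$
\Pi(\Omega)=\Omega(a^2I+\Omega)^{-1},
$$
which is monotone and satisfies $\Pi(\Omega)\preceq\Omega/a^2$.

**Theorem 4.** *In this setting, let $d\ge2$ and $D\ge1$ be integers, and let $0<K<\kappa^*(n,d^D,\chi)$. There is a directed network with $D+d+1$ agents, maximum in-degree $d$, and a single sensor, with the following properties. The sensor has $H=I$, and its noise covariance has condition number at most $\chi$. At some agent reachable from the sensor, the limiting information matrices $\Omega_\infty$ of the monotone filter and $\Omega^\star_\infty$ of the DHIF satisfy*
$$
\Omega_\infty\not\succeq\Omega_\infty^\star/K
$$
*for every sufficiently small floor $\underline\omega$.*

*Proof.* **Step 1 (A tree is a rule).** Take a complete $d$-ary tree of depth $D$, with edges directed toward the root. Let leaf $j$ hear one additional agent, whose sensor has information $\varepsilon S_j\succeq0$. There are no other sensors.

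By induction, all information matrices are nondecreasing in $k$ and in the $S_j$. Put $\mu=a^2/(a^2-1)$. Induction on $k$, using (2) and $\Pi(\Omega)\preceq\Omega/a^2$, shows that an agent at height $\ell$ satisfies
$$
x^\top\Omega_{i,k}x\le\mu\varepsilon a^{-2\ell}\max_jx^\top S_jx. \tag{12}
$$
Here the leaves and the sensing agents have height zero.

The limit $\Omega_\infty$ at the root therefore exists. Moreover, $a^{2D}\Omega_\infty/(\mu\varepsilon)$ is a monotone rule in the $d^D$ inputs $S_j\in\mathcal D_\chi$. Fix $\vartheta\in(0,1)$ with $K/\vartheta<\kappa^*(n,d^D,\chi)$. For each $\varepsilon>0$, there are inputs and an index $j$ such that
$$
\Omega_\infty\not\succeq\vartheta\mu\varepsilon a^{-2D}S_j/K. \tag{13}
$$
By monotonicity, (13) remains true when all other sensors are removed.

**Step 2 (Shrinking the tree).** Every agent off the path from sensor $j$ to the root now has zero information at all times. Replace these agents by $d-1$ agents that have no sensors and hear nobody. Let the new agents fill the vacated neighbor positions of each of the $D$ internal agents on the path. The matrices along the path are unchanged, and $D+d+1$ agents remain.

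**Step 3 (The DHIF on this network).** The sensing agent and its leaf hold identical matrices, namely those of the Kalman filter. Give each later agent on the path the weight $1-d\underline\omega$ on its predecessor and $\underline\omega$ on each other input.

With these constant weights, information is nondecreasing in time. By induction, the predecessor's prior dominates the agent's own prior. Indeed, the agent's posterior is at most the predecessor's prior, which is at most the predecessor's posterior since $\Pi(\Omega)\preceq\Omega$ and information is nondecreasing. These weights thus give the largest feasible fused matrix, which is the one the DHIF selects.

As in (12), all the matrices are at most $\mu\varepsilon\chi I$. Hence $\Pi(\Omega)\succeq\Omega/b$ with $b=a^2+\mu\varepsilon\chi$, and
$$
\Omega^\star_\infty\succeq\Bigl(\frac{1-d\underline\omega}{b}\Bigr)^{D}\frac{b}{b-1}\,\varepsilon S_j .
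$$
For sufficiently small $\varepsilon$ and $\underline\omega$, independently of $S_j$, the right side is at least $\vartheta\mu\varepsilon a^{-2D}S_j$. Choose such an $\varepsilon$ in Step 1. Then (13) proves the theorem. ∎

**Remark 3.** By Theorem 2, every $K<d^D$ is obtained for a planar target when $\chi$ is large enough. With $d=2$ and $N$ agents, the reported variance in some direction is thus larger by any prescribed factor below $2^{N-3}$. By Theorem 1, dimension $1+\lceil D\log_2d\rceil$ and $\chi=d^D$ already give $K=d^D/2$. The affected agent satisfies the boundedness condition of [1, Theorem 2], since it is reachable from an agent that observes the whole state.

## VIII. Conclusions

The confidence of consistent fusion rules has been studied under the requirement that better inputs never give a worse output. For vector states, this requirement has been shown to be incompatible with discarding naive agents at no cost. Uniform weights have the least worst-case loss once the dimension reaches $1+\lceil\log_2p\rceil$, and asymptotically as $\chi\to\infty$ in every dimension above one. For fixed $n\ge2$ and $p\ge\chi\ge2$, the optimal loss has order $(\log\chi)^{2n-2}$. The rule attaining this order has large constants and is meant to establish tightness. The order of $\kappa^*$ between these regimes has not been determined.
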